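\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,latexsym}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ginf}{\mathcal{G}^{\infty}}
\newcommand{\Gfin}{\mathcal{G}^{\mathrm{fin}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\Reach}{\mathtt{Reach}}
\newcommand{\Buchi}{\mathtt{B\ddot uchi}}
\newcommand{\Stay}{\mathtt{Stay}}
\newcommand{\val}{\mathtt{val}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}^1_2}
\newcommand{\bDelta}{\boldsymbol{\Delta}^1_2}

\begin{document}

\title{On the Complexity of Strong MD-Determinacy\\ in Countable Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
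\maketitle

\begin{abstract}
We consider turn-based stochastic games on countable graphs. Almost-sure B\"uchi objectives in finitely branching games are known to be strongly MD-determined: from each state, one of the players wins with a memoryless deterministic (MD) strategy. This fails for reachability in infinitely branching games and for co-B\"uchi in finitely branching games. We ask which games in these two classes still have the property.

We show that they have no description simpler than the definition. In both classes, strong MD-determinacy and its finite-memory variant are $\bSigma$-complete, even for a fixed computable game in which only the target set varies and one computable strategy always wins. Almost-sure winning itself is $\bDelta$, even for Borel objectives. More generally, every increasing sequence of $\bSigma$ subsets of Cantor space arises, in a continuous family of games, as the sets of parameters for which $1,2,3,\ldots$ memory modes suffice.

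It follows, again in both classes, that each additional memory mode can raise the achievable probability from $0$ to $1$. It also follows that a certain computable game is strongly MD-determined if and only if ZFC has a transitive model.
\end{abstract}

\begin{IEEEkeywords}
stochastic games, strong determinacy, strategy complexity, projective hierarchy
\end{IEEEkeywords}

\section{Introduction}

{\bf\noindent Stochastic games.}
In a turn-based stochastic game, a maximizer~$\Box$, a minimizer~$\Diamond$ and chance move a token through a graph. The players compete over the probability of a Borel set of plays. Every state of a countable game has a value \cite{Martin,MS}. A threshold objective, such as ``with probability~$1$'', is \emph{strongly determined} if from every state one player has a strategy that wins against all strategies of the other. It is \emph{strongly MD-determined} if that strategy can be taken memoryless deterministic, and \emph{strongly FR-determined} if it can be taken finite-memory randomized.

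\smallskip
{\bf\noindent Positive results.}
Kiefer, Mayr, Shirmohammadi and Wojtczak \cite{KMSW} proved that all almost-sure Borel objectives are strongly determined in countable games. For finitely branching games they obtained strong MD-determinacy of almost-sure B\"uchi objectives. They also obtained it for threshold reachability objectives under any one of four conditions, two of which concern the way values change along transitions. They closed by asking whether an almost-surely winning player~$\Box$ has an MD winning strategy in the two neighboring classes:
\begin{itemize}
\item reachability in infinitely branching games;
\item co-B\"uchi in finitely branching games.
\end{itemize}

\smallskip
{\bf\noindent Known lower bounds.}
Infinite memory may be needed in finitely branching games for reachability with probability $\ge c$ \cite{Kucera} and for B\"uchi with probability $>0$ \cite{Krcal}. The result closest to ours is by Kiefer, Mayr, Shirmohammadi and Totzke \cite[Theorem~2]{KMST}. They give an infinitely branching reachability game that player~$\Box$ wins almost surely from every state, but where player~$\Diamond$ can hold every strategy with finite memory and a step counter to an arbitrarily small probability. This answers the first question negatively, and by an implication noted in \cite{KMSW} also the second.

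A counterexample leaves room for a different improvement of \cite{KMSW}. One could look for a criterion that identifies the games where MD strategies, or finite memory, do suffice. It might refer to values, or to the winners of auxiliary games. One could also hope that a fixed number of bits suffices whenever finite memory does, since the finite memory bounds in \cite{KMST} never exceed one bit. We rule out both.

\begin{table*}[t]
\centering
\begin{tabular}{|l|c|c|c|c|}
\multicolumn{5}{c}{(a) Finitely branching games}\\ \hline
Objective & $>0$ & $>c$ & $\ge c$ & $=1$\\ \hline
Reachability & always & always & in $\bDelta$ & always\\ \hline
B\"uchi & $\bSigma$-c. & $\bSigma$-c. & $\bSigma$-c. & always\\ \hline
Borel & $\bSigma$-c. & $\bSigma$-c. & $\bSigma$-c. & $\bSigma$-c.\\ \hline
\end{tabular}
\qquad
\begin{tabular}{|l|c|c|c|c|}
\multicolumn{5}{c}{(b) Infinitely branching games}\\ \hline
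Objective & $>0$ & $>c$ & $\ge c$ & $=1$\\ \hline
Reachability & always & $\bSigma$-c. & $\bSigma$-c. & $\bSigma$-c.\\ \hline
B\"uchi & $\bSigma$-c. & $\bSigma$-c. & $\bSigma$-c. & $\bSigma$-c.\\ \hline
Borel & $\bSigma$-c. & $\bSigma$-c. & $\bSigma$-c. & $\bSigma$-c.\\ \hline
\end{tabular}
\medskip
\caption{Complexity of being strongly MD-determined, and of being strongly FR-determined, in Borel families of countable games, for any fixed $c\in(0,1)$. The entries ``always'' are the strongly MD-determined cases of \cite[Table~I]{KMSW}. The other entries are Theorem~\ref{thm:table}; ``c.'' stands for ``complete''.}
\label{tab}
\end{table*}

\smallskip
{\bf\noindent Our contribution to strategy complexity.}
For each of the two classes above we construct one computable game. Given $\bSigma$ sets $A_1\subseteq A_2\subseteq\cdots\subseteq 2^\omega$, we let its target set depend continuously on $z\in2^\omega$ so that player~$\Box$ wins almost surely with $k$ memory modes if and only if $z\in A_k$ (Theorem~\ref{thm:main}). For $z\notin A_k$, strategies with $k$ modes guarantee no positive lower bound on the probability, even with randomization, private memory and a step counter. No other sequences of sets can arise from Borel families of games. In particular, the memory hierarchy is strict at every level.

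\smallskip
{\bf\noindent Our contribution to determinacy.}
Strong MD-determinacy fails in 19 of the 24 cases tabulated in \cite{KMSW}. In 18 of them we show that strong MD-determinacy and strong FR-determinacy are $\bSigma$-complete properties. In the remaining case they are $\bDelta$, hence not complete; see Table~\ref{tab}. By the determinacy theorem of \cite{KMSW}, almost-sure winning is $\bDelta$. So in those 18 cases no Borel construction of auxiliary almost-sure games can tell whether memory is needed.

There are consequences for single computable games in the two classes. Their MD winning strategies can escape any given $\Delta^1_2$ oracle, although a computable winning strategy exists. Also, the existence of an MD winning strategy is not absolute for transitive models of ZFC, provided there are such models.

\smallskip
{\bf\noindent Related techniques.}
Our main tool is a gadget with many entries. Each entry can be handled by an MD strategy, but $k$ memory modes can handle at most $k$ entries. This needs infinite branching or a co-B\"uchi condition: in finitely branching reachability games, one MD strategy is nearly optimal from any given finite set of states \cite[Lemma~5]{KMST}.

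We borrow two devices. Delays chosen by player~$\Diamond$ defeat a step counter, as in \cite{KMST}. An infinite choice is simulated by a chain that player~$\Diamond$ must eventually leave, as in \cite[Theorem~3]{KMSW}. The use of $\bSigma$-completeness to exclude characterizations is familiar from other areas, e.g., Borel graph coloring \cite{TV}. For the definability of winning strategies in computable non-stochastic games see \cite{Blass}.

\section{Preliminaries}\label{sec:prelim}

A \emph{game} $\G$ has a countable set $S=S_\Box\uplus S_\Diamond\uplus S_\bigcirc$ of states and a transition relation $\to$ in which every state has a successor. Each \emph{random} state, i.e., each state in $S_\bigcirc$, carries a distribution on its successors. At the other states the owner picks the successor. The game is \emph{finitely branching} if all successor sets are finite. It is \emph{computable} if, for some numbering of the states, ownership and transitions are decidable and the probabilities are rationals that can be computed.

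We write $[m]=\{1,\ldots,m\}$, and $x|n$ for the prefix of length $n$ of a word $x$.

\medskip
\noindent{\bf Strategies.}
A \emph{play} is an infinite path and a \emph{partial play} is a finite one. A \emph{strategy} maps each partial play ending in a state of its player to a distribution on the successors of that state. We use $\sigma$ for player~$\Box$ and $\pi$ for player~$\Diamond$. For a partial play $h$, let $\Prob_{h,\sigma,\pi}$ be the distribution of the continuation from the last state of $h$, when both strategies have seen $h$. A single state is a special case.

A \emph{$k$-mode strategy} is given by a transducer with $k$ memory modes. Its moves and memory updates may be randomized, and the opponent does not see the mode. FR strategies are the $k$-mode strategies for finite $k$, and MD strategies are the deterministic $1$-mode strategies. In a \emph{clocked} $k$-mode strategy, moves and updates may also depend on the number of steps played so far.

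Our lower bounds use only one property of a clocked $k$-mode strategy $\sigma$. For $s\in S_\Box$ and $t\in\N$, let $p_t(s,s')$ be the supremum of $\sigma(h)(s')$ over the partial plays $h$ with $t$ steps that end in $s$, where $\sup\emptyset=0$. Each such $\sigma(h)$ is a convex combination of the $k$ distributions that the modes prescribe for $s$ at time $t$. (On partial plays that the transducer cannot produce, we let it use its first mode.) Hence
\begin{equation}\label{eq:width}
\sum_{s'}p_t(s,s')\le k\qquad\text{for all } s\in S_\Box,\ t\in\N .
\end{equation}

\medskip
\noindent{\bf Objectives.}
An \emph{objective} is a Borel set $\E$ of plays. For $T\subseteq S$, the objectives $\Reach(T)$ and $\Buchi(T)$ ask for at least one visit and for infinitely many visits to $T$, respectively. The co-B\"uchi objective $\Stay(T)$ asks that the play eventually stays in $T$. It is the complement of $\Buchi(S\setminus T)$.

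Let $\rhd\in\{>,\ge\}$. A strategy $\sigma$ wins the threshold objective $(\E,\rhd c)$ from $s$ if $\Prob_{s,\sigma,\pi}(\E)\rhd c$ holds for all $\pi$. A strategy $\pi$ wins if this inequality fails for all $\sigma$. For the threshold $\ge1$ we say that $\sigma$ wins \emph{almost surely}. We call $\sigma$ \emph{worthless} from $s$ if $\inf_\pi\Prob_{s,\sigma,\pi}(\E)=0$.

\medskip
\noindent{\bf Definability.}
The following facts are standard \cite{Kechris,Mosch}. In Polish spaces, the \emph{analytic} sets are the projections of Borel sets, and the \emph{coanalytic} sets are their complements. The $\bSigma$ sets are the projections of coanalytic sets. They are closed under countable unions and intersections. A set is $\bDelta$ if both it and its complement are $\bSigma$. Thus the $\bDelta$ sets form a $\sigma$-algebra, which contains the analytic sets. A $\bSigma$ set $A\subseteq2^\omega$ is \emph{complete} if every $\bSigma$ subset of $2^\omega$ is a continuous preimage of $A$. Complete sets exist and are not $\bDelta$.

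By a \emph{tree} we mean a subset of $\bigcup_n\{0,1\}^n\times\{0,1\}^n\times\N^n$ that is closed under taking prefixes of equal length. For every $\bSigma$ set $A\subseteq2^\omega$ there is a tree $R$ such that $z\in A$ if and only if
\begin{equation}\label{eq:nf}
\exists x\in2^\omega\ \forall y\in\N^\omega\ \exists n.\ (z|n,\,x|n,\,y|n)\notin R .
\end{equation}
We write $\Pi^1_1,\Sigma^1_2,\Delta^1_2$ for the effective (lightface) classes. If $A$ is $\Sigma^1_2$ then $R$ can be chosen computable.

\section{Memory Requirements}\label{sec:memory}

This section proves our main theorem. A map $z\mapsto T_z\subseteq S$ is continuous if the membership of each state in $T_z$ depends on a finite prefix of $z$.

\begin{theorem}\label{thm:main}
There are computable games $\Gfin$ and $\Ginf$, each with a distinguished state $s_1$, with the following properties. The game $\Gfin$ is finitely branching, and in $\Ginf$ only states of player~$\Diamond$ are infinitely branching.

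Let $A_1\subseteq A_2\subseteq\cdots$ be $\bSigma$ subsets of $2^\omega$. Then for each of the two games there is a continuous map $z\mapsto T_z$ such that the statements below hold. In $\Gfin$ the objective $\E_z$ is $\Stay(T_z)$, and in $\Ginf$ it is any of $\Reach(T_z)$, $\Buchi(T_z)$, $\Stay(T_z)$.
\begin{enumerate}
\item[(1)] One computable deterministic strategy of player~$\Box$, which depends neither on $z$ nor on the sets $A_k$, wins $\E_z$ almost surely from every state.
\item[(2)] If $z\in A_k$ then a deterministic $k$-mode strategy of player~$\Box$ wins $\E_z$ almost surely from every state.
\item[(3)] If $z\notin A_k$ then every clocked $k$-mode strategy of player~$\Box$ is worthless for $\E_z$ from $s_1$.
\end{enumerate}
\end{theorem}

The obstacle is the order of quantifiers in \eqref{eq:nf}. Player~$\Box$ should commit to all of $x$ before player~$\Diamond$ starts on $y$, and no finite part of a play can contain $x$. We therefore store $x$ in the strategy. Gadgets called \emph{markets} have one entry for each binary word of a given length, and a $k$-mode strategy can make use of only $k$ entries of each market. In the limit this singles out $k$ candidates for $x$. Player~$\Diamond$ responds to a given strategy, so he knows the candidates in advance and can refute them all. Player~$\Box$ checks that he has not omitted her candidate by moving to the corresponding entry.

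\subsection{The Games}

We first define a \emph{base game}, from which $\Gfin$ and $\Ginf$ are obtained by padding. It has an absorbing random state $\top$, a collection of markets, and a selection part that contains $s_1$.

\smallskip
\noindent{\bf Markets.}
An \emph{offer} is a pair $(a,n)$. Its \emph{amount} $a$ is a dyadic rational in $[0,1]$, and its \emph{term} is $n\in\N$. Let $F$ be a finite nonempty set of \emph{slots}. A \emph{menu} $u$ assigns an offer $u(j)$ to each $j\in F$. A \emph{bond} $(i,a,n)$ is a slot together with an offer. The market $\M_F$ has the following states.
\begin{itemize}
\item The \emph{entry} $e_i$, for $i\in F$, belongs to player~$\Diamond$. Its successors are the bonds $(i,1,n)$ with $n\in\N$.
\item A bond $(i,a,0)$ is random. It leads to $\top$ with probability $a$, and to $s_1$ otherwise.
\item A bond $(i,a,n)$ with $n\ge1$ belongs to player~$\Diamond$. He picks any amount $a'$ and any menu $u$ with $u(i)=(a',n-1)$, and moves to the \emph{lottery} $\langle|a-a'|,u\rangle$.
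\item A lottery $\langle q,u\rangle$ is random. It leads to $\top$ with probability $q$, and to the menu $u$ otherwise.
\item A menu $u$ belongs to player~$\Box$. She picks a slot $j\in F$ and moves to the bond $(j,u(j))$.
\end{itemize}
Transitions of probability $0$ are omitted. So player~$\Diamond$ pays for changing the amount of the current bond, but fills the other slots freely. A menu does not record which slot was current.

The base game contains pairwise disjoint markets $\M_{[m]}$ for $m\ge1$ and $\M_{\{0,1\}^N}$ for $N\ge1$.

\smallskip
\noindent{\bf Selection part.}
A \emph{list} of \emph{rank} $m\ge1$ and \emph{depth} $n\ge0$ is a tuple
\[
\ell=(m;(x_1,y_1),\ldots,(x_K,y_K))
\]
with $K\ge1$, $x_j\in\{0,1\}^n$ and $y_j\in\N^n$. The words $x_1,\ldots,x_K$ are said to be \emph{listed} in $\ell$. The selection part has the following states.
\begin{itemize}
\item $s_m\in S_\Box$, for $m\ge1$, has the successors $s_{m+1}$ and $d_m$.
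\item $d_m\in S_\Diamond$ leads to every entry of $\M_{[m]}$ and to every list of rank $m$ and depth $0$.
\item A list $\ell\in S_\Box$ of depth $n$ has a self-loop and a transition to $\mathit{ext}(\ell)$, which \emph{extends} it. If some word in $\{0,1\}^n$ is not listed, there is also a transition to $\mathit{chal}(\ell)$, which \emph{challenges} it.
\item $\mathit{ext}(\ell)\in S_\Diamond$ leads to every list obtained from $\ell$ by appending one letter to each of its $2K$ words.
\item $\mathit{chal}(\ell)\in S_\Diamond$ leads to $(\ell,N)$ for every $N\ge n$.
\item $(\ell,N)\in S_\Box$ leads to the entry $e_v$ of $\M_{\{0,1\}^N}$ for every $v\in\{0,1\}^N$ such that $v|n$ is not listed in $\ell$.
\end{itemize}

\smallskip
\noindent{\bf Padding.}
In the base game, the states of player~$\Box$ and the random states are finitely branching. Every $s\in S_\Diamond$ has infinitely many successors, which we enumerate computably as $s'_0,s'_1,\ldots$\,. We replace the transitions leaving $s$ as follows.
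\begin{itemize}
\item In $\Ginf$, each transition $s\to s'_j$ becomes a family of paths with fresh inner states, one path of each positive length.
\item In $\Gfin$, we add fresh states $s^0,s^1,\ldots$, the transition $s\to s^0$, and transitions from each $s^j$ to $s^j$, $s^{j+1}$ and $s'_j$.
\end{itemize}
The fresh states are called \emph{auxiliary} and belong to player~$\Diamond$. Both games are computable.

\smallskip
\noindent{\bf Target sets.}
Let $R_m$ be a tree that represents $A_m$ as in \eqref{eq:nf}. Given $z$, a list of rank $m$ and depth $n$ is \emph{refuted} if $(z|n,x_j,y_j)\notin R_m$ for some $j$. In $\Ginf$, the set $T_z$ consists of $\top$ and the refuted lists. In $\Gfin$ it also contains all auxiliary states. The map $z\mapsto T_z$ is continuous. If the trees $R_m$ are uniformly computable, then $T_z$ is computable from $z$, uniformly in $z$.

Call a play \emph{stuck} if it eventually visits only auxiliary states. This cannot happen in $\Ginf$. The following facts hold for all games and objectives in Theorem~\ref{thm:main}, and they allow us to treat all cases together.
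\begin{enumerate}
\item[(P1)] Player~$\Diamond$ can carry out any of his base moves in any sufficiently large number of steps.
\item[(P2)] A play belongs to $\E_z$ if it is stuck, or reaches $\top$, or loops forever at a refuted list.
\item[(P3)] A play does not belong to $\E_z$ if it is not stuck and visits neither $\top$ nor a refuted list.
\end{enumerate}
A strategy of player~$\Diamond$ is \emph{proper} if it never produces a stuck play. We describe proper strategies by their base moves and, where it matters, the durations of these moves.

\subsection{Strategies in a Market}

Player~$\Box$ does well in a market if she keeps to the slot at which she entered.

\begin{lemma}\label{lem:follow}
Suppose that a play is at the bond $(i,a,n)$ and that player~$\Box$ picks slot $i$ at every menu until the market is left. Then the play gets stuck, reaches $\top$, or reaches $s_1$. Against every strategy of player~$\Diamond$, it reaches $s_1$ with probability at most $1-a/2$.
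\end{lemma}
\begin{proof}
We use induction on $n$. For $n=0$ the probability is $1-a$. For $n\ge1$, either the play gets stuck before the next lottery, or player~$\Diamond$ picks a new amount $a'$. Put $q=|a-a'|$. The play then goes to $\top$ or to $(i,a',n-1)$. Given this choice, it reaches $s_1$ with probability at most
\[
(1-q)(1-a'/2)\le1-a'/2-q/2\le1-a/2 .\qedhere
\]
\end{proof}

The MD strategy that always picks slot $i$ is thus good at $e_i$. We will show that no MD strategy is good at two entries.

\begin{example}
Let $F=\{1,2\}$. A natural rule is to pick the larger amount. Against it, player~$\Diamond$ lowers the initial amount to $1-\delta$ and puts the offer $(1-\delta/2,1)$ in the other slot. From then on he keeps the current amount unchanged and offers a slightly larger one, with term~$1$, in the other slot. Player~$\Box$ switches forever, and reaches $\top$ only with probability $\delta$.

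Another rule is to pick the shortest term among the offers of amount at least $1/2$. Now player~$\Diamond$ starts with a long term and attracts her with the offer $(1/2,1)$. He then lowers its amount to $1/2-\delta_1$ and offers $(1/2,1)$ in the other slot, repeats this with $\delta_2$, and so on. She reaches $\top$ with probability at most $\sum_r\delta_r$.
\end{example}

For the rest of this subsection, fix a market $\M_F$ and a strategy $\sigma$ that satisfies \eqref{eq:width}. Let $W$ be the event that $\top$ is visited before $s_1$. For a bond $\xi$ define
\[
V(\xi):=\sup_h\ \inf_\pi\ \Prob_{h,\sigma,\pi}(W),
\]
where $h$ ranges over the partial plays ending in $\xi$, and $\pi$ over the proper strategies. However the play has arrived at $\xi$, player~$\Diamond$ can then hold the probability of $W$ below $V(\xi)+\epsilon$, for any $\epsilon>0$.

\begin{lemma}\label{lem:V}
The sequence $V(i,a,n)$ is nonincreasing in $n$. Its limit $f_i(a)$ has the following properties.
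\begin{enumerate}
\item[(a)] $\gamma(n):=\sup_{i,a}\big(V(i,a,n)-f_i(a)\big)$ is nonincreasing and tends to $0$.
\item[(b)] If $0\le\alpha<\beta\le f_i(1)$, then slot $i$ has bonds $\xi$ of arbitrarily large term with $\alpha<V(\xi)<\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $V(j,0,0)=0$ for all $j$. At $(i,a,n)$ with $n\ge1$, player~$\Diamond$ can choose the menu with $(a',n-1)$ in slot $i$ and $(0,0)$ in all other slots. Therefore
\begin{equation}\label{eq:lip}
V(i,a,n)\le|a-a'|+V(i,a',n-1).
\end{equation}
Taking $a'=a$ gives monotonicity in $n$, and hence $f_i(0)=0$. Letting $n\to\infty$ in \eqref{eq:lip} gives $|f_i(a)-f_i(a')|\le|a-a'|$.

For (a), let $\delta>0$ and take a finite set $D$ of amounts such that every amount is within $\delta$ of $D$. If $a'\in D$ is within $\delta$ of $a$, then
\[
V(i,a,n)-f_i(a)\le2\delta+V(i,a',n-1)-f_i(a').
\]
Since $F\times D$ is finite, $\limsup_n\gamma(n)\le2\delta$.

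For (b), note that $f_i$ extends to a continuous function on $[0,1]$. So its values at dyadic rationals are dense in $[0,f_i(1)]$. Choose $a$ with $\alpha<f_i(a)<\beta$. Then $\alpha<V(i,a,n)<\beta$ for all large $n$.
\end{proof}

We say that $\sigma$ \emph{serves} slot $i$ if $f_i(1)>0$. Suppose that slot $i$ is not served and that the play is at $e_i$. By choosing a long term, player~$\Diamond$ can then make the probability of $W$ arbitrarily small with a proper strategy. The next lemma is the core of the paper.

\begin{lemma}\label{lem:key}
A strategy that satisfies \eqref{eq:width} serves at most $k$ slots of each market.
\end{lemma}
\begin{proof}
Suppose that $J\subseteq F$ is a set of $k+1$ served slots. Put
\[
\lambda:=\min_{j\in J}f_j(1)>0,\qquad\rho:=\frac{k}{k+1}.
\]
Let $u$ be any menu. By \eqref{eq:width}, for each $t$ some $j\in J$ has $p_t(u,(j,u(j)))\le\rho$. Fix a slot $w(u)\in J$ for which this holds for infinitely many $t$, and call it the \emph{weak slot} of $u$. By (P1), whenever player~$\Diamond$ chooses $u$, he can time his move so that $\sigma$ picks $w(u)$ with probability at most $\rho$.

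We look for menus in which the current slot is weak, and in which every other slot holds either a bond of low value or a long-term bond of almost the same value as the current one.

\smallskip
\noindent{\bf Traps:}
A \emph{window} is a tuple $(I,L,\alpha,\beta,n_0)$ such that
\begin{itemize}
\item $I\subseteq J$, $\ 0\le\alpha<\beta\le\lambda$ and $n_0\in\N$;
\item $L$ assigns to each $j\in F\setminus I$ an offer with $V(j,L(j))\le\alpha$.
\end{itemize}
A menu $u$ \emph{fits} the window if it agrees with $L$ outside $I$ and, for every $j\in I$, the bond $(j,u(j))$ has term at least $n_0$ and satisfies $\alpha<V(j,u(j))<\beta$. The window is a \emph{trap} if $w(u)\in I$ for every menu $u$ that fits it.

There is a trap with $I=J$: let $L$ be constantly $(0,0)$, and take $\alpha=0$, $\beta=\lambda$, $n_0=0$. There is no trap with $I=\emptyset$, because then $L$ itself is a fitting menu. Fix a trap $(I,L,\alpha,\beta,n_0)$ with $|I|$ minimal. It has the following property.

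\smallskip
\noindent$(*)$ \emph{Let $\xi=(i,a,n)$ be a bond with $i\in I$ and $n\ge n_0$. Let $\alpha<V(\xi)<\beta'\le\beta$ and $n_1\ge n_0$. Then there is a menu $u$ that agrees with $L$ outside $I$, has $u(i)=(a,n)$ and $w(u)=i$, and is such that for each $j\in I\setminus\{i\}$ the bond $(j,u(j))$ has term at least $n_1$ and satisfies $V(\xi)<V(j,u(j))<\beta'$.}

\smallskip
Indeed, extend $L$ to $L'$ by $L'(i):=(a,n)$. Then $(I\setminus\{i\},L',V(\xi),\beta',n_1)$ is a window, and by minimality it is not a trap. So some menu $u$ fits it and has $w(u)\notin I\setminus\{i\}$. This menu also fits the fixed trap, so $w(u)\in I$. Hence $w(u)=i$, which proves $(*)$.

\smallskip
\noindent{\bf Strategy $\pi$:}
Put $\eta:=(\beta-\alpha)/6$. For $r\ge0$ put $\eta_r:=2^{-r}\eta$ and $\beta_r:=\beta-2\eta_r$. Thus
\[
\beta_0=\alpha+4\eta,\qquad\beta_{r+1}=\beta_r+\eta_r<\beta .
\]
By Lemma~\ref{lem:V}(a) there are integers $\nu_r\ge\max(n_0,1)$ with $\gamma(\nu_r)\le\eta_r$ and $\rho^{\nu_r}\le\eta_r$. Call a bond $(i,a,n)$ \emph{$r$-fresh} if
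\[
i\in I,\qquad n\ge2\nu_r,\qquad\alpha<V(i,a,n)<\beta_r .
\]
Since $I\ne\emptyset$, Lemma~\ref{lem:V}(b) gives a $0$-fresh bond $\xi_0$ with
\begin{equation}\label{eq:xi0}
V(\xi_0)>\alpha+3\eta .
\end{equation}

Let $h$ be any partial play ending in $\xi_0$. We define a proper strategy $\pi$ that continues $h$ in phases $r=0,1,\ldots$\,. Phase $r$ begins at an $r$-fresh bond $(i,a,n)$. For $\nu_r\le n'<n$, Lemma~\ref{lem:V} gives
\begin{align*}
\alpha<V(i,a,n')&\le f_i(a)+\eta_r\\
&\le V(i,a,n)+\eta_r<\beta_{r+1}.
\end{align*}
So $(*)$ applies to $\xi=(i,a,n')$ with $\beta'=\beta_{r+1}$ and $n_1=2\nu_{r+1}$, and yields a menu $u$. When the phase is at the bond $(i,a,n'+1)$, player~$\Diamond$ chooses this menu. The amount in slot $i$ is unchanged, so the lottery leads to $u$ surely. He times the move so that $\sigma$ picks $i=w(u)$ with probability at most $\rho$. There are three cases.
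\begin{itemize}
\item Player~$\Box$ picks $i$. If $n'>\nu_r$, the phase continues at $(i,a,n')$. If $n'=\nu_r$, player~$\Diamond$ \emph{gives up} and plays any proper strategy from then on.
\item She picks a slot in $I\setminus\{i\}$. The resulting bond is $(r+1)$-fresh, and phase $r+1$ begins.
\item She picks a slot outside $I$. We call this a \emph{drop}. The resulting bond has $V\le\alpha$, and player~$\Diamond$ switches for good to a proper strategy that holds the probability of $W$ below $\alpha+\eta$.
\end{itemize}

Player~$\Diamond$ gives up in phase $r$ only if slot $i$ is picked $n-\nu_r\ge\nu_r$ times in a row. So he gives up with total probability at most $\sum_r\rho^{\nu_r}\le2\eta$. The probability that a drop occurs and $W$ holds is at most $\alpha+\eta$. A play in which he never gives up and no drop occurs does not visit $\top$. Therefore $\Prob_{h,\sigma,\pi}(W)\le\alpha+3\eta$. Since $h$ was arbitrary, this contradicts \eqref{eq:xi0}.
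\end{proof}

\subsection{Strategies in the Whole Game}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For items (1) and (2) we give strategies with the following two properties, from every initial state and against every strategy of player~$\Diamond$.
\begin{enumerate}
\item[(A)] Every resulting play that visits $s_1$ only finitely often belongs to $\E_z$.
\item[(B)] After each visit to $s_1$, the conditional probability of a further visit is at most $1/2$.
\end{enumerate}
Together they imply that $\E_z$ has probability $1$.

\smallskip
\noindent{\bf Strategy $\sigma^*$ for item (1):}
At $s_m$ it moves to $d_m$. It challenges a list if that is possible, and extends it otherwise. At $(\ell,N)$ it picks the lexicographically least available entry. At a menu it picks the slot of the entry at which the current stay in the market began. If there was no such entry, because the play started inside the market, it picks the least slot. This strategy is computable and does not refer to $T_z$.

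A list with $K$ pairs can be challenged as soon as its depth $n$ satisfies $2^n>K$. So from the selection part every play gets stuck or enters a market. During a stay in a market, $\sigma^*$ always picks the same slot. Hence (A) follows from Lemma~\ref{lem:follow} and (P2). After a visit to $s_1$, the play can return only through a market. There it starts with a bond of amount~$1$ and keeps to the slot of that bond. So Lemma~\ref{lem:follow} gives (B).

\smallskip
\noindent{\bf Strategy $\hat\sigma$ for item (2):}
Let $z\in A_k$, and let $x\in2^\omega$ witness \eqref{eq:nf} for $R_k$. The modes of $\hat\sigma$ are $1,\ldots,k$, and the initial mode is $1$. The mode is set to $i$ at the entry $e_i$ of $\M_{[k]}$ and changes nowhere else. The moves are as follows.
\begin{itemize}
\item At $s_m$, move to $s_{m+1}$ if $m<k$, and to $d_m$ otherwise.
\item At a refuted list of rank $k$, take the self-loop. At any other list of rank $k$ and depth $n$, extend if $x|n$ is listed, and challenge otherwise. At lists of other ranks, act like $\sigma^*$.
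\item At $(\ell,N)$, move to $e_{x|N}$ if it is available, and act like $\sigma^*$ otherwise.
\item At a menu of $\M_{\{0,1\}^N}$, pick slot $x|N$. At a menu of $\M_{[k]}$, pick the slot given by the mode. At a menu of $\M_{[m]}$ with $m\ne k$, pick slot $1$.
\end{itemize}

Suppose that a list of rank $k$ were extended forever, producing infinite words $(x_1,y_1),\ldots,(x_K,y_K)$. Then $x|n$ is listed for all large $n$, so $x=x_j$ for some $j$. None of these lists is refuted and $R_k$ is a tree, so $(z|n,x|n,y_j|n)\in R_k$ for all $n$. This contradicts the choice of $x$. Lists of other ranks are eventually challenged. So from the selection part every play gets stuck, loops at a refuted list, or enters a market. Property (A) follows as before.

From $s_1$ the play moves to $d_k$. The next market that it enters, if any, is either $\M_{[k]}$ or some $\M_{\{0,1\}^N}$. In the first case the mode records the entry. In the second case player~$\Box$ has challenged a list of depth $n$ in which $x|n$ is not listed, so the entry is $e_{x|N}$. In both cases $\hat\sigma$ keeps to the slot of the entry, and Lemma~\ref{lem:follow} gives (B).

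\smallskip
\noindent{\bf Strategy $\hat\pi$ for item (3):}
Let $z\notin A_k$, let $\sigma$ be a clocked $k$-mode strategy, and let $\epsilon>0$. By Lemma~\ref{lem:key}, for each $N\ge1$ there is a tuple $(x^N_1,\ldots,x^N_k)\in(2^\omega)^k$ such that every served slot of $\M_{\{0,1\}^N}$ is a prefix of some $x^N_j$. By compactness this sequence of tuples has a convergent subsequence. Let $(x_1,\ldots,x_k)$ be its limit. Then for every $n\ge1$ there is $N(n)\ge n$ such that every served slot $v$ of $\M_{\{0,1\}^{N(n)}}$ satisfies
\begin{equation}\label{eq:cover}
v|n\in\{x_1|n,\ldots,x_k|n\}.
\end{equation}

For $r\ge1$, round $r$ of a play begins with its $r$-th visit to $s_1$. When a round reaches $d_m$, the proper strategy $\hat\pi$ acts as follows.
\begin{itemize}
\item Let $m>k$. By Lemma~\ref{lem:key} some slot of $\M_{[m]}$ is not served. Player~$\Diamond$ moves to its entry.
\item Let $m\le k$. Then $z\notin A_m$, so for each $j\in[k]$ there is $y_j\in\N^\omega$ with $(z|n,x_j|n,y_j|n)\in R_m$ for all $n$. Player~$\Diamond$ starts a list with $k$ pairs and answers extensions so that the list of depth $n$ consists of the pairs $(x_j|n,y_j|n)$. None of these lists is refuted. He answers a challenge at depth $n$ with $N(n)$. By \eqref{eq:cover}, player~$\Box$ can then move only to entries of slots that are not served.
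\end{itemize}
So if round $r$ enters a market, it does so at a slot that is not served. There $\hat\pi$ holds the conditional probability of reaching $\top$ before $s_1$ below $2^{-r}\epsilon$. In total, $\top$ is reached with probability at most $\epsilon$. No play is stuck or visits a refuted list. By (P3) we get $\Prob_{s_1,\sigma,\hat\pi}(\E_z)\le\epsilon$.
\end{proof}

\begin{corollary}\label{cor:hierarchy}
Consider $\Ginf$ with a reachability objective, or $\Gfin$ with a co-B\"uchi objective. For every $k\ge1$ there is a computable target set such that a deterministic $(k+1)$-mode strategy wins almost surely from every state, while every clocked $k$-mode strategy is worthless from $s_1$.
\end{corollary}
\begin{proof}
For $m\le k$ let $R_m$ be the full tree, so that $A_m=\emptyset$. For $m>k$ let $R_m$ be empty, so that $A_m=2^\omega$. Apply Theorem~\ref{thm:main} with $z=0^\omega$.
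\end{proof}

\begin{remark}
By item (1) of Theorem~\ref{thm:main}, all states have value~$1$ for every $z$. So no transition increases or decreases the value. The values, the winning regions and the sets of value-preserving moves are all independent of $z$, and carry no information about the memory that is needed.
\end{remark}

\section{Strong MD- and FR-Determinacy}\label{sec:determinacy}

\subsection{Families of Games}

A \emph{Borel family} consists of games $\G_z$ and objectives $\E_z$, for $z\in2^\omega$, on a common countable state space. Ownership, transitions and probabilities must be Borel functions of $z$, and the set $\{(z,w)\mid w\in\E_z\}$ must be Borel. For a reachability or B\"uchi objective we also require the target set to be a Borel function of $z$. Given a threshold, let $\mathit{MD}$ and $\mathit{FR}$ be the sets of those $z$ for which the threshold objective is strongly MD-determined and strongly FR-determined, respectively.

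\begin{theorem}\label{thm:table}
Fix $c\in(0,1)$.
\begin{enumerate}
\item[(1)] For every Borel family and every threshold, $\mathit{MD}$ and $\mathit{FR}$ are $\bSigma$.
\item[(2)] For each of the 18 cases marked complete in Table~\ref{tab}, there is a Borel family of that type in which $\mathit{MD}=\mathit{FR}$ and this set is $\bSigma$-complete. The game is fixed and computable, and only the target set varies, continuously in $z$.
\item[(3)] For every Borel family of finitely branching reachability games with threshold $\ge c$, the sets $\mathit{MD}$ and $\mathit{FR}$ are $\bDelta$.
\end{enumerate}
\end{theorem}

For item (3) we use three facts about a finitely branching reachability game $\G$. Write $\val(s)$ for the value of $s$. Let $\G'$ arise from $\G$ by deleting the \emph{value-increasing} transitions of player~$\Diamond$, i.e., the transitions $s\to s'$ with $s\in S_\Diamond$ and $\val(s)<\val(s')$.
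\begin{itemize}
\item Player~$\Diamond$ has an MD strategy that is optimal from every state \cite[Theorem~3.1]{BBKO}.
\item $\G'$ has the same values as $\G$ \cite[Lemma~9]{KMSW}.
\item $\G'$ is strongly MD-determined for every threshold \cite[Theorem~5(2)]{KMSW}.
\end{itemize}
The following is a short consequence of these facts.

\begin{lemma}\label{lem:min}
Let $\G$ be finitely branching, with objective $(\Reach(T),\ge c)$. From every state $s$, either player~$\Box$ has a winning strategy or player~$\Diamond$ has an MD winning strategy.
\end{lemma}
\begin{proof}
An MD strategy of player~$\Diamond$ that wins from $s$ in $\G'$ also wins in $\G$. If there is none, player~$\Box$ has a winning strategy $\sigma'$ in $\G'$. In $\G$, let $\sigma$ follow $\sigma'$ until player~$\Diamond$ first takes a value-increasing transition $s'\to s''$. Then $\sigma$ switches to a strategy that guarantees at least $\val(s')$ from $s''$.

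Given $\pi$ in $\G$, let $\pi'$ imitate $\pi$ in $\G'$ until $\pi$ would take such a transition. At that point $\pi'$ switches to an optimal strategy from $s'$ in $\G'$. The two processes agree up to the switch. If $T$ has not been visited by then, the conditional probability of reaching it is at least $\val(s')$ under $(\sigma,\pi)$ and at most $\val(s')$ under $(\sigma',\pi')$. Hence
\[
\Prob_{s,\sigma,\pi}(\Reach(T))\ge\Prob_{s,\sigma',\pi'}(\Reach(T))\ge c .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:table}]
(1) Strategies and transducers are given by countably many real numbers, so they are points of Polish spaces. Being a strategy or a transducer for $\G_z$ is a Borel condition, and the map from transducers to strategies is Borel. The probability of $\E_z$ in $\G_z$ from a given state is a Borel function of $(z,\sigma,\pi)$ by \cite[Theorem~17.25]{Kechris}. So the statement that a given player has a winning $k$-mode (or MD) strategy from $s$ has the form $\exists\forall$ with a Borel matrix. It therefore defines a $\bSigma$ set. The sets $\mathit{MD}$ and $\mathit{FR}$ arise from such sets by countable unions and intersections.

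(2) Let $A$ be $\bSigma$-complete, and apply Theorem~\ref{thm:main} with $A_k=A$ for all $k$. Consider a threshold $=1$, $>c'$ or $\ge c'$, where $c'\in(0,1)$. If $z\in A$, player~$\Box$ has an MD winning strategy from every state. If $z\notin A$, no FR strategy of hers wins from $s_1$. Player~$\Diamond$ has no winning strategy at all, because of $\sigma^*$. Hence $\mathit{MD}=\mathit{FR}=A$.

With $\Ginf$, this covers the last three columns of Table~\ref{tab}(b). With $\Gfin$, it covers the Borel case $=1$ of Table~\ref{tab}(a). Now exchange the two players and replace $\Stay(T_z)$ by its complement $\Buchi(S\setminus T_z)$. The thresholds $=1$, $\ge1-c$ and $>1-c$ become $>0$, $>c$ and $\ge c$, respectively, and the sets $\mathit{MD}$ and $\mathit{FR}$ do not change. Doing this in both games covers the remaining B\"uchi cases, and with them the remaining Borel cases.

(3) Let $\Reach_n$ be the event that the target is visited within $n$ steps. Fix $z$, $s$ and $\sigma$. By finite branching, the strategies of player~$\Diamond$ form a compact space on which each $\Prob_{s,\sigma,\pi}(\Reach_n)$ is continuous. These functions are nondecreasing in $n$, so
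\[
\inf_\pi\Prob_{s,\sigma,\pi}(\E_z)=\sup_n\min_\pi\Prob_{s,\sigma,\pi}(\Reach_n).
\]
Each minimum is computed by $n$ steps of backward induction, so the right-hand side is Borel in $(z,\sigma)$. Hence the set $X_s$ of those $z$ for which player~$\Box$ has a winning strategy from $s$ is analytic. So is the set $Y_s$ of those $z$ for which she has an MD winning strategy from $s$. By Lemma~\ref{lem:min},
\[
\mathit{MD}=\bigcap_s\big((2^\omega\setminus X_s)\cup Y_s\big),
\]
which is $\bDelta$. The same argument applies to $\mathit{FR}$.
\end{proof}

The proof of item (1) also gives a converse to Theorem~\ref{thm:main}. In any Borel family, the sets of parameters for which $k$ modes suffice to win almost surely from a given state form an increasing sequence of $\bSigma$ sets.

The next corollary shows that the need for memory cannot be decided by solving other games, even with arbitrary Borel objectives. Call a subset of $2^\omega$ a \emph{game test} if, for some Borel family, some state $s$ and some real $q$, it equals
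\[
\{z\mid s\text{ is almost-surely winning in }\G_z\}
\]
or $\{z\mid\val_{\G_z}(s)>q\}$.

\begin{corollary}\label{cor:tests}
For the families in Theorem~\ref{thm:table}(2), the set $\mathit{MD}=\mathit{FR}$ is not in the $\sigma$-algebra generated by all game tests.
\end{corollary}
\begin{proof}
It suffices to show that game tests are $\bDelta$. A test of the first kind is defined by $\exists\sigma\,\forall\pi.\ \Prob_{s,\sigma,\pi}(\E_z)=1$. Almost-sure Borel objectives are strongly determined in all countable games \cite[Theorem~2]{KMSW}. So the complement is defined by $\exists\pi\,\forall\sigma.\ \Prob_{s,\sigma,\pi}(\E_z)<1$. Both conditions are $\bSigma$.

A test of the second kind says that, for some $n$, some $\sigma$ guarantees at least $q+1/n$. Since values exist \cite{Martin,MS}, its complement says that, for every $n$, some $\pi$ guarantees at most $q+1/n$. Again both conditions are $\bSigma$.
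\end{proof}

\subsection{Computable Games}

We turn to single games with computable target sets. A finite-memory strategy, clocked or not, is \emph{computable from} $Y\subseteq\N$ if the probabilities in its transducer are reals that are uniformly computable from $Y$.

\begin{theorem}\label{thm:effective}
Consider $\Ginf$ with almost-sure reachability, or $\Gfin$ with almost-sure co-B\"uchi.
\begin{enumerate}
\item[(1)] For every $\Delta^1_2$ set $Y\subseteq\N$ there is a computable target set with the following property. Player~$\Box$ wins from every state with an MD strategy, but every clocked finite-memory strategy computable from $Y$ is worthless from $s_1$.
\item[(2)] There is a computable target set for which ZFC proves the following statements equivalent: the game is strongly MD-determined; the game is strongly FR-determined; ZFC has a transitive model.
\end{enumerate}
In both items the computable strategy $\sigma^*$ wins from every state.
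\end{theorem}
\begin{proof}
(1) Let $A\subseteq\N$ be $\Sigma^1_2$ but not $\Delta^1_2$. Identify $e\in\N$ with $0^e1^\omega$. Apply Theorem~\ref{thm:main} with $A_k=A$ for all $k$, using one computable tree. The target sets $T_e$ are uniformly computable.

Let $B$ be the set of those $e$ for which some clocked finite-memory strategy computable from $Y$ is not worthless for $\E_e$ from $s_1$. Then $B\subseteq A$ by Theorem~\ref{thm:main}(3). We have $e\in B$ if and only if there are a program and a rational $\epsilon>0$ such that the program, with oracle $Y$, describes a transducer whose strategy $\sigma$ satisfies $\Prob_{s_1,\sigma,\pi}(\E_e)\ge\epsilon$ for all $\pi$. Describing a transducer is an arithmetical condition in $Y$. The inequality is arithmetical in $Y$ and $\pi$, because the probability is an iterated limit of sums of probabilities of partial plays. So $B$ is $\Pi^1_1$ in $Y$. Since $Y$ is $\Delta^1_2$, so is $B$. Hence there is $e\in A\setminus B$, and $T_e$ is as required.

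(2) By the L\"owenheim--Skolem theorem and the Mostowski collapse, ZFC has a transitive model if and only if some $x\in2^\omega$ codes a well-founded model of ZFC on $\N$. This is a $\Sigma^1_2$ sentence. So it is equivalent, provably in ZFC, to \eqref{eq:nf} for a computable tree that ignores $z$. Use this tree for every $R_m$, and take $z=0^\omega$. The proof of Theorem~\ref{thm:main} takes place in ZFC. If the sentence holds, it gives an MD strategy that wins from every state. If the sentence fails, it shows that neither player has an FR winning strategy from $s_1$.
\end{proof}

\begin{remark}
The class $\Delta^1_2$ in item (1) is the right one. In a computable reachability or co-B\"uchi game with a computable target set, the MD strategies that win almost surely from a given state form a $\Pi^1_1$ set. If it is nonempty, it has a $\Delta^1_2$ member by the Novikov--Kond\^o--Addison basis theorem \cite[Section~4E]{Mosch}.
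\end{remark}

\begin{remark}
Suppose that ZFC has a transitive model, and take one of least rank. It contains no transitive model of ZFC. So the game of item (2) is strongly MD-determined, and yet inside that model it requires infinite memory.

No such disagreement is possible about the winner of a computable almost-sure reachability or co-B\"uchi game with a computable target set. By \cite[Theorem~2]{KMSW}, every transitive model contains a strategy that it regards as winning for one of the players. Being winning is a $\Pi^1_1$ property of the strategy, and such properties are absolute for transitive models \cite[Theorem~25.4]{Jech}.
\end{remark}

\section{Conclusions and Open Problems}

The strong MD-determinacy results of \cite{KMSW} end at a sharp boundary. Every finitely branching almost-sure B\"uchi game has the property. If player~$\Diamond$ may branch infinitely, or if B\"uchi is replaced by co-B\"uchi, the property becomes $\bSigma$-complete (Theorem~\ref{thm:table}). It is then strictly harder than finding the winner (Corollary~\ref{cor:tests}), and every finite number of modes occurs as an exact memory requirement (Corollary~\ref{cor:hierarchy}).

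We leave three questions open. First, for finitely branching reachability with threshold $\ge c$ we have given only an upper bound. What is the exact complexity? Second, all our lower bounds concern a player who wins almost surely. In infinitely branching reachability games, is it also $\bSigma$-complete whether player~$\Diamond$ can \emph{prevent} almost-sure reachability with finite memory? Third, our menus store several unbounded numbers at once. Is the memory hierarchy still strict for co-B\"uchi games on pushdown graphs?

\begin{thebibliography}{99}

\bibitem{Blass}
A.~Blass. Complexity of winning strategies. \emph{Discrete Mathematics}, 3:295--300, 1972.

\bibitem{BBKO}
T.~Br\'azdil, V.~Bro\v{z}ek, A.~Ku\v{c}era, and J.~Obdr\v{z}\'alek. Qualitative reachability in stochastic BPA games. \emph{Information and Computation}, 209(8), 2011.

\bibitem{Jech}
T.~Jech. \emph{Set Theory}. Springer, third edition, 2003.

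\bibitem{Kechris}
A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{KMST}
S.~Kiefer, R.~Mayr, M.~Shirmohammadi, and P.~Totzke. Strategy complexity of reachability in countable stochastic 2-player games. \emph{Dynamic Games and Applications}, 2024. Numbering as in arXiv:2203.12024.

\bibitem{KMSW}
S.~Kiefer, R.~Mayr, M.~Shirmohammadi, and D.~Wojtczak. On strong determinacy of countable stochastic games. In \emph{LICS}, 2017. Numbering as in arXiv:1704.05003.

\bibitem{Krcal}
J.~Kr\v{c}\'al. Determinacy and optimal strategies in stochastic games. Master's thesis, Masaryk University, 2009.

\bibitem{Kucera}
A.~Ku\v{c}era. Turn-based stochastic games. In \emph{Lectures in Game Theory for Computer Scientists}. Cambridge University Press, 2011.

\bibitem{MS}
A.~Maitra and W.~Sudderth. Finitely additive stochastic games with Borel measurable payoffs. \emph{International Journal of Game Theory}, 27:257--267, 1998.

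\bibitem{Martin}
D.~A. Martin. The determinacy of Blackwell games. \emph{Journal of Symbolic Logic}, 63(4):1565--1581, 1998.

\bibitem{Mosch}
Y.~N. Moschovakis. \emph{Descriptive Set Theory}. American Mathematical Society, second edition, 2009.

\bibitem{TV}
S.~Todor\v{c}evi\'c and Z.~Vidny\'anszky. A complexity problem for Borel graphs. \emph{Inventiones Mathematicae}, 226:225--249, 2021.

\end{thebibliography}

\end{document}
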